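# THE BIAS OF AVERAGED SHIFTED WAVELET ESTIMATORS FOR ALMOST EVERY NUMBER OF SHIFTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Averaging a wavelet density estimator of order $m$ over $q$ equally spaced shifts divides its leading bias by $q^m$ when $q$ is a power of two. We study the other values of $q$, for compactly supported wavelets whose reduced filter has no zeros. Upper and lower bounds are proved for all $q$ outside a set of density zero. Under an entropy condition the bounds agree, and the bias constant is $q^{-\gamma+o(1)}$, where $1/\gamma$ is the zero of a pressure function. The condition is verified for the Daubechies wavelets of orders 2 to 10, for which $\gamma$ runs from about 1.5 to about 5.2. For every $m$, we also construct wavelets of order $m$ for which almost every $q$ gives a reduction faster than a prescribed power of $q$.

The lower bound rests on an arithmetic theorem. Given a digit set of dimension $\alpha>(1+\sqrt{33})/8$ in a base that is a power of two, almost every odd $q$ has a multiple of size about $q^{1/\alpha}$ with nearly all of its digits in that set.

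**Key words and phrases:** Averaged shifted kernel, bias reduction, Daubechies wavelets, density estimation, entropy, large sieve, restricted digits.

## 1. Introduction

Let $X_1,\dots,X_n$ be a random sample from a density $f$, and let $K(x,y)=\sum_k\phi(x-k)\phi(y-k)$ be a wavelet projection kernel of order $m$. Huang (1999) proposed the averaged shifted kernel estimator
$$\hat f_q(x)=\frac1{nhq}\sum_{i=1}^n\sum_{j=0}^{q-1}K\Big(\frac xh+\frac jq,\ \frac{X_i}h+\frac jq\Big).\tag{1.1}$$
(See Scott (1985) and Coifman and Donoho (1995) for related procedures.) Its leading bias involves the average of $q$ translates of the periodic function $b_m(x)=x^m-\int K(x,y)y^m dy$. Huang showed that this average tends to zero as $q\to\infty$, while the variance remains stable. We ask how fast
$$B(q)=\frac1{m!}\Big\|\frac1q\sum_{j=0}^{q-1}b_m\Big(\cdot+\frac jq\Big)\Big\|_{L_2[0,1]}$$
tends to zero.

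The refinement equation gives $B(q)=B(1)q^{-m}$ for powers of two, but this rate is not typical. For the Daubechies wavelets of orders 2 to 10, we prove that $B(q)=q^{-\gamma+o(1)}$ along a set of density one, with an explicit $\gamma<m$. For higher orders we obtain two-sided bounds, which still show that almost every $q$ loses a power of $q$.

The exponent comes from the pressure function that governs the $L_p$ integrability of the Fourier transform of $\phi$ (Cohen and Daubechies (1996)). The upper bound on $B(q)$ follows by an averaging argument familiar from lattice rules. The difficulty is the lower bound. Since $B(q)^2$ is a sum over the multiples of $q$, we must show that almost every $q$ has a multiple with unusual binary digits, as small as counting permits.

Divisibility of integers with restricted digits was studied by Erdős, Mauduit and Sárközy (1998), Dartyge and Mauduit (2000) and Maynard (2019). The range of moduli reached by the usual method is governed by the Fourier $\ell^1$ dimension of the digit set (see Chow, Varjú and Yu (2024)), which can be far below its dimension $\alpha$. For example, among integers up to $N$ with one decimal digit missing, Maynard reaches moduli near $N^{50/77}$, whereas $\alpha\approx0.954$. We need moduli up to $N^{\alpha-\varepsilon}$, for digit sets with no additive structure. Theorem 3.2 provides this for $\alpha>0.8431$, in bases that are powers of two. Unlike the cited results, it allows a small proportion of unrestricted digits and asserts only the existence of a multiple.

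Section 2 contains preliminaries and Section 3 the main theorem. The arithmetic theorem is proved in Sections 4 and 5. Examples and efficiency are discussed in Section 6.

## 2. Preliminaries

Write $e(x)=e^{2\pi ix}$ and $\hat\phi(\xi)=\int\phi(x)e(-x\xi)dx$. Throughout, $\phi$ is a real, bounded, compactly supported orthonormal scaling function with
$$\hat\phi(2\xi)=\Big(\frac{1+e(-\xi)}2\Big)^mL(\xi)\hat\phi(\xi).$$
We assume that the *reduced filter* $L$, a trigonometric polynomial, has no real zeros.

Put $G(\xi)=\prod_{j\ge1}|L(\xi/2^j)|$, and let $a(l)=|l|^{-m}G(l)$ for integers $l\neq0$. We have $|\hat\phi(\xi)|=|\sin(\pi\xi)/(\pi\xi)|^mG(\xi)$, and $\log G$ is Lipschitz. Hence
$$|\hat\phi(l+\xi)|=|\xi|^ma(l)\exp\{O(|\xi|)\},\qquad|\xi|\le1/2,\tag{2.1}$$
uniformly in $l\ne0$. In particular $\sum a(l)^2<\infty$.

Now use the identity
$$\int K(x,y)e(\xi y)dy=\overline{\hat\phi(\xi)}\sum_l\hat\phi(\xi+l)e((\xi+l)x).$$
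Differentiating $m$ times at $\xi=0$ shows that the $l$th Fourier coefficient of $b_m$ has modulus $m!(2\pi)^{-m}a(l)$ for $l\neq0$. The mean of $b_m$ is zero (Huang (1999), Proposition 5.1). Therefore
$$B(q)^2=(2\pi)^{-2m}\sum_{k\ne0}a(kq)^2,\qquad B(2q)=2^{-m}B(q).\tag{2.2}$$

The next proposition is a Fourier calculation of the kind in Blu and Unser (1999). It shows that $B(q)$ controls the risk even when $q$ depends on $n$.

**Proposition 2.1.** *Let $f$ belong to the $L_2$ Sobolev space of order $2m$. As $h\to0$, uniformly in $q$,*
$$\|E\hat f_q-f\|_2^2\sim B(q)^2\|f^{(m)}\|_2^2h^{2m}+B(1)^4\|f^{(2m)}\|_2^2h^{4m},\qquad\int\operatorname{Var}\hat f_q\asymp\frac1{nh}.$$

**Proof.** The map $f\mapsto E\hat f_q$ is a contraction of $L_2$. The part of $f$ with frequencies outside $|\xi|\le1/(2h)$ has norm $o(h^{2m})$ and may be discarded. The remaining part has squared bias
$$\int_{|h\xi|\le1/2}|\mathcal Ff(\xi)|^2\Big\{(1-|\hat\phi(h\xi)|^2)^2+|\hat\phi(h\xi)|^2\sum_{k\ne0}|\hat\phi(h\xi+kq)|^2\Big\}d\xi,$$
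where $\mathcal Ff$ is the Fourier transform. Apply $\sum_l|\hat\phi(\xi+l)|^2=1$, (2.1) and dominated convergence.

The kernel of (1.1) is $O(1/h)$, vanishes for $|x-y|>Ch$ and integrates to one. Its squared $L_2$ norm is thus of exact order $1/h$, which gives the variance. ∎

For a probability measure $\mu$ invariant under $x\mapsto2x\pmod1$, let $H(\mu)$ be its entropy in bits. Put
$$\Lambda(\mu)=m-\int\log_2|L|\,d\mu,\qquad\mathcal P(p)=\max_\mu\{H(\mu)-p\Lambda(\mu)\}.$$

**Definition 2.2.** Let $\gamma$ be the infimum of $\Lambda(\mu)/H(\mu)$ over ergodic $\mu$ with $H(\mu)>0$. Let $\gamma^+$ be the infimum over ergodic $\mu$ with
$$H(\mu)>H_0:=(1+\sqrt{33})/8=0.8430\ldots.$$

Set $S_j(x)=\sum_{i=0}^{j-1}(\log_2|L(2^ix)|-m)$. Then
$$a(l)\asymp2^{S_j(l/2^j)}\quad\text{for }l\asymp2^j.\tag{2.3}$$
The theory of Hölder potentials (Bowen (1975), Chapter 1) gives
$$\sum_{2^j\le l<2^{j+1}}a(l)^p\asymp2^{j\mathcal P(p)}.\tag{2.4}$$
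It also shows that the maximum defining $\mathcal P(p)$ is attained at a unique measure, which is ergodic.

By (2.4), $\mathcal P(2)<0$, so $\Lambda$ is bounded below by a positive constant. Thus $\mathcal P$ decreases strictly from $\mathcal P(0)=1$, and its unique zero is $1/\gamma<2$. The maximizer at this zero, denoted by $\mu^*$, satisfies $\Lambda(\mu^*)/H(\mu^*)=\gamma$.

## 3. Asymptotic Bias

**Theorem 3.1.** *Let $\phi$ satisfy the assumptions of Section 2. For every $\varepsilon>0$ there is $c>0$ such that*
$$q^{-\gamma^+-\varepsilon}\le B(q)\le q^{-\gamma+\varepsilon}$$
*for all but $O(Q^{1-c})$ integers $q\le Q$. If $H(\mu^*)>H_0$, then $\gamma^+=\gamma$, and $B(q)=q^{-\gamma+o(1)}$ along a set of density one.*

The lower bound will be deduced from the following result.

**Theorem 3.2.** *Let $b$ be a power of two, let $H_0<\alpha<1$, and let $\mathcal D\subset\{0,\dots,b-1\}$ have at least $b^\alpha$ elements. For every sufficiently small $\varepsilon>0$ there is $c>0$ with the following property. All but $O(Q^{1-c})$ odd integers $q\le Q$ have a positive multiple $l\ll q^{1/(\alpha-\varepsilon)}$ such that at most a proportion $5\varepsilon$ of the base $b$ digits of $l$ lie outside $\mathcal D$.*

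When $|\mathcal D|=b^\alpha$, the limiting exponent $1/\alpha$ is best possible. Indeed, there are at most $N^{\alpha+O(\varepsilon\log(1/\varepsilon))}$ such integers $l\le N$, and each has $N^{o(1)}$ divisors.

**Proof of Theorem 3.1.** Take $1/\gamma<p<2$. By (2.2), (2.4) and the divisor bound,
$$\sum_qB(q)^p\ll\sum_{l\ge1}\#\{q:q\mid l\}\,a(l)^p<\infty.$$
For $\varepsilon<\gamma$, the upper bound therefore fails for $O(Q^{p(\gamma-\varepsilon)})$ integers $q\le Q$. Choose $p$ close to $1/\gamma$.

For the lower bound, take an ergodic $\mu$, and numbers $\alpha$ and $\Lambda'$ with $H_0<\alpha<H(\mu)$ and $\Lambda'>\Lambda(\mu)$. The oscillation of $S_j$ on dyadic intervals of length $2^{-j}$ is bounded. Hence, for a large $b=2^j$, the Shannon–McMillan and ergodic theorems give at least $b^\alpha$ digits $d$ such that $S_j\ge-j\Lambda'$ on $[d/b,(d+1)/b)$. Let $\mathcal D$ consist of these digits.

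Apply Theorem 3.2 with a small $\varepsilon'$. Splitting the sum in (2.3) into groups of $j$ terms shows that the multiple $l$ satisfies $a(l)\gg l^{-\Lambda'-O(\varepsilon')}$. Thus
$$B(q)\gg q^{-(\Lambda'+O(\varepsilon'))/(\alpha-\varepsilon')}$$
for the nonexceptional odd $q$. The exponent can be made arbitrarily close to $\gamma^+$. Finally, all but $O(Q^{1-\varepsilon'})$ integers $q\le Q$ have the form $2^iq'$ with $q'$ odd and $2^i\le Q^{\varepsilon'}$. So (2.2) extends the bound to even $q$.

The last assertion follows by letting $\varepsilon$ decrease slowly. ∎

## 4. Multiples with Restricted Digits

The notation of Sections 4 and 5 is local to them. Put $\eta=1-\alpha$ and $\sigma=1/2-2\eta$. The assumption $\alpha>H_0$ says that $\eta/\alpha<\sigma$, or equivalently that $\eta(2+1/\alpha)<1/2$. Note that $\sigma>0.18$.

It suffices to treat $Q\le q<3Q/2$ with $Q$ large. Choose powers $R,U_0,V$ of $b$, and define $N,M,U$, so that
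$$N=R^2\asymp Q^{1/(\alpha-\varepsilon)},\quad M=\frac N{2Q}\asymp N^{\eta+\varepsilon},\quad U_0\asymp M^{1/\alpha},\quad U=\frac R{U_0},\quad V\asymp N^\varepsilon.$$
For small $\varepsilon$,
$$U\ge M^2,\qquad V\le M,\qquad U_0\ll M^{1+\sigma}.\tag{4.1}$$
We write $X\lesssim Y$ if $X\ll_\delta N^\delta Y$ for every $\delta>0$. A quantity is *negligible* if it is $O(N^{-C})$ for every $C$.

We use two laws for an integer in $[0,N)$ with independent digits. Under both, the lowest digit is uniform on the odd digits and the highest is uniform on $[b/2,b)$. The other digits with place value in
$$[1,V),\qquad[R/V,RV),\qquad[N/V,N)$$
are uniform. All remaining digits are uniform on $\mathcal D$ under $\pi_1$, and uniform on all digits under $\pi_0$. Thus $\pi_0$ gives mass $4/N$ to each odd integer in $[N/2,N)$.

A *block of size $Y$* is a string of consecutive digits, read as an integer in $[0,Y)$. Its atoms are $O(Y^{-\alpha})$. Let $\varphi$ be its characteristic function. For points $\xi_i$ that are $1/Z$-separated modulo one, the large sieve inequality (Montgomery (1978)) gives
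$$\sum_i\sup_{|\xi-\xi_i|\le C/Z}|\varphi(\xi)|^2\ll_C(Y+Z)Y^{-\alpha}.\tag{4.2}$$

The lowest and highest blocks of size $U_0$ are called the *end blocks*. If $x,\tilde x$ are independent copies of an end block, then
$$\sum_kP(x\equiv\tilde x\bmod k)\ll MU_0^{-\alpha}+1\ll1,$$
where $k$ runs over the primes in $[M,4M/3]$. So there is a set $\mathcal K$ of $\gg M/\log M$ such primes for which
$$P(x\equiv\tilde x\bmod k)\lesssim1/M\tag{4.3}$$
holds for both end blocks and both laws.

Let Av denote the average over pairs of distinct $k,k'\in\mathcal K$. We shall often use the following spacing property:
$$\text{pairs with the same value of }k'/k\bmod d\text{ have ratios at least }d/(4M^2)\text{ apart.}\tag{4.4}$$

Let $l,l'$ be independent, each having either law. Write $l=l^-+Rl^+$ with $0\le l^-<R$, and likewise for $l'$. Put $z^\pm=k'l^\pm-kl'^\pm$ and
$$y(v)=MR\,P(z^-=Rv),\qquad\tilde y(v)=MR\,P(z^+=-v).$$
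With the inner product $\langle y,\tilde y\rangle=M^{-1}\sum_{|v|\le2M}y(v)\overline{\tilde y(v)}$, we have
$$P(k'l=kl')=\langle y,\tilde y\rangle/(MN).\tag{4.5}$$

**Proposition 4.1.** *There are functions $y^*,\tilde y^*$ of norm $O(1)$, depending on $k,k'$ but not on the choice of laws, such that*
$$\operatorname{Av}\big(\|y-y^*\|^2+\|\tilde y-\tilde y^*\|^2\big)\ll N^{-c}$$
*for some $c>0$.*

**Proof of Theorem 3.2.** Let $F(q)=|\mathcal K|^{-1}\sum_{k\in\mathcal K}(\pi_1-\pi_0)(kq)$, and expand $\sum_qF(q)^2$. The terms with $k=k'$ contribute
$$\lesssim M^{-2}N^{-\alpha}\ll N^{-\varepsilon}/(MN).$$
For $k\ne k'$, the equation $k'l=kl'$ means that $l=kq$ and $l'=k'q$ for some $q$. So each such pair contributes four probabilities of the form (4.5), with signs $+,-,-,+$. Their main terms cancel by Proposition 4.1. Hence $\sum_qF(q)^2\ll N^{-c'}/(MN)$ for some $c'>0$.

If an odd $q\in[Q,3Q/2)$ has no multiple in the support of $\pi_1$, then $F(q)=-4/N$. There are therefore $O(QN^{-c'})$ such $q$. ∎

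We turn to Proposition 4.1. Each half of $l$ consists of an end block and a *central block* of size $U$. Fix one half, and let $g,g'$ be the probability functions of the central blocks $x,x'$ of $l,l'$. Let $\nu$ be the probability function of $k'x-kx'$, and put $\Phi(\theta)=\sum_z\nu(z)e(z\theta)$.

Fix a smooth even function $\chi$, nonincreasing on $[0,\infty)$, equal to one on $[-1/2,1/2]$ and supported in $[-1,1]$. Set $D=M/100$. For $d\le D$ put
$$T_d=D/d,\qquad\omega_d(\beta)=\chi(kU\beta/T_d),$$
and put $\omega_d=0$ for $d>D$. Define
$$\Omega(\theta)=\sum_{d\le D}\ \sum_{(a,d)=1}\omega_d(\theta-a/d).$$
The summands have disjoint supports. Write $\nu=\nu^\sharp+\nu^\flat$, where $\nu^\sharp$ has transform $\Omega\Phi$.

**Lemma 4.2.** *Let $\mathcal Z$ be the set of integers within $2M$ of a multiple of $U$. Then*
$$\operatorname{Av}\ U^2\sum_{z\in\mathcal Z}|\nu^\flat(z)|^2\lesssim U^{2\eta}/M.$$

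**Proof.** Put $I_s=\sum_z|\nu^\flat(z)|^2e(sz/U)$. Majorize the indicator of $\mathcal Z$ by a Fejér kernel with coefficients $O(M/U)$. It then suffices to prove
$$\sum_{k\ne k'}\ \sum_{|s|\le U/M}|I_s|\lesssim U^{2\eta-1}.\tag{4.6}$$

*The terms with $s\ne0$.* Obtain $g_d$ and $g'_d$ from $g$ and $g'$ by applying the respective Fourier multipliers
$$\sum_{(a,d)=1}\chi\Big(\frac{U(\xi-a/d)}{3T_d}\Big),\qquad\sum_{(a,d)=1}\chi\Big(\frac{U(\xi-a/d)}{T_d}\Big).$$
These functions do not depend on $k,k'$.

Suppose that $k'\theta=a_1/d+\tau$ and $k\theta=a_2/d+\tau'$ lie in the two supports. Then $k\tau-k'\tau'$ is a multiple of $1/d$ of modulus less than $1/d$, so it vanishes. Since $k,k'$ are distinct primes exceeding $d$, it follows that $\theta=a/d+\tau'/k$ with $(a,d)=1$. Thus $\nu^\sharp$ is the image of $\sum_dg_d\otimes g'_d$ under $(x,x')\mapsto k'x-kx'$.

Put $g_0=g$ and $g'_0=g'$. We have
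$$\sum_{d\ge0}\|g_d\|_2^2\ll U^{-\alpha},\qquad\|g_d\|_\infty^2\ll\|g_d\|_2^2/M,\tag{4.7}$$
and likewise for $g_d'$. For $d\ge1$ this holds because the spectra are disjoint and each has measure $O(M/U)$. For $d=0$ it holds because $g$ is uniform on $\gg U^\alpha$ points. Up to negligible errors, all these functions may be truncated to $|x|\le UN^\delta$.

Two pairs $(x,x')$ have the same image exactly when they differ by $(kt,k't)$ for an integer $t$. Hence $I_s$ is a signed sum, over $d_1,d_2\ge0$, of
$$\sum_tA(kt,k's)A'(k't,-ks),\qquad A(u,j)=\sum_xg_{d_1}(x)\overline{g_{d_2}(x+u)}e(jx/U),$$
where $A'$ is defined in the same way from $g'_{d_1},g'_{d_2}$. Parseval's identity gives
$$\sum_{|j|\le2U}|A(u,j)|^2\lesssim U\sum_x|g_{d_1}(x)g_{d_2}(x+u)|^2.$$
A nonzero integer of size $N^{O(1)}$ has $O(1)$ divisors in $\mathcal K$. Using the second part of (4.7) for $t=0$, we get
$$\sum_{k,k'}\ \sum_{0<|s|\le U/M}\ \sum_t|A(kt,k's)|^2\lesssim U\|g_{d_1}\|_2^2\|g_{d_2}\|_2^2.$$
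The same holds for $A'$. By the Cauchy–Schwarz inequality, the total contribution to (4.6) is
$$\lesssim U\Big(\sum_d\|g_d\|_2\|g'_d\|_2\Big)^2\ll U^{2\eta-1}.$$

*The term $s=0$.* Here $I_0\le\int_{\Omega\ne1}|\Phi|^2$. Divide the circle into $U$ equal cells and fix two of them. For each pair $k,k'$, the set of $\theta$ with $k'\theta$ in the first cell and $k\theta$ in the second has measure $O(1/(MU))$. We claim that this set meets $\{\Omega\ne1\}$ for only $O(M)$ pairs. The claim and (4.2) give (4.6).

Let $k_0,k_0',\theta_0$ be one instance. Any other pair gives an integer $\Delta=kk_0'-k'k_0$ with
$$|\Delta|\le2M^2,\qquad\operatorname{dist}(\Delta\theta_0,\mathbb Z)\le4M/U\le4/M.$$
Different pairs give different $\Delta$. By Dirichlet's theorem, $\theta_0=a/d+\beta$ with $(a,d)=1$, $d\le8M^2$ and $|\beta|\le1/(8dM^2)$. Then $\Delta a/d$ is within $4/M+1/(4d)$ of an integer.

If $d>D$, this confines $\Delta$ to $O(d/M)$ classes modulo $d$, and so to $O(M)$ values. If $d\le D$, it forces $d\mid\Delta$, and then $|\Delta\beta|\le4M/U$. In this case $\Omega(\theta_0)\ne1$ implies $|\beta|\gg1/(dU)$. Thus $|\Delta|\ll dM$, and again there are $O(M)$ values. ∎

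Let $z_0=k'x_0-kx_0'$, where $x_0,x_0'$ are the end blocks of the half under consideration. Then
$$\begin{aligned}
y(v)&=U\sum_uw(u)\nu(Uv-u),& w(u)&=MU_0P(z_0=U_0u),\\
\tilde y(v)&=U\sum_u\tilde w(u)\nu(-v-Uu),&\tilde w(u)&=MU_0P(z_0=u).
\end{aligned}$$
The splitting of $\nu$ induces splittings $y=y^\sharp+y^\flat$ and $\tilde y=\tilde y^\sharp+\tilde y^\flat$. In the first sum only $|u|\le2M$ occurs. In the second, the terms with $|u|>MN^\delta$ are negligible.

Given $z_0$, the class of $x_0$ modulo $k$ is determined, and $x_0$ determines $x_0'$. Hence $w(u)\ll MU_0^\eta P(x_0\equiv\rho u\bmod k)$ for a unit $\rho$, and likewise for $\tilde w$. By (4.3), both have sum of squares $\lesssim MU_0^{2\eta}$ over the relevant ranges. The Cauchy–Schwarz inequality and Lemma 4.2 now give
$$\operatorname{Av}\big(\|y^\flat\|^2+\|\tilde y^\flat\|^2\big)\lesssim(U_0U)^{2\eta}/M\ll N^{-\varepsilon}.\tag{4.8}$$

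## 5. The Major Arcs

We first study the two ends of the equation $k'l=kl'$. The splitting into halves in the next two proofs is a standard bilinear device (compare Banks, Conflitti and Shparlinski (2002)). By (4.1), if $1\le J\le M$ and $Z\ll U_0M/J$, then
$$\Big(Z+\frac{M^2}J\Big)Z^{-\sigma}\ll\frac{M^2}J\Big\{Z^{-\sigma}+\Big(\frac JM\Big)^\sigma\Big\}.\tag{5.1}$$

**Lemma 5.1.** *Let $X_j=2^jP(2^j\mid z^-)$. Let $r$ be odd, $T\ge1$, $rT\le M$ and $V\le2^j\le U_0M/(rT)$. Let $\mathcal S$ be a set of pairs for which $k'/k$ lies in one class modulo $r$ and in one interval of length $O(1/T)$. Then*
$$\sum_{\mathcal S}|X_j-2|^2\lesssim\frac{M^2}{rT}\Big\{V^{-\sigma}+\Big(\frac{rT}M\Big)^\sigma\Big\}.$$

**Proof.** We have $X_j=2$ for $2\le2^j\le V$. For larger $j$, with $\rho=k'/k\bmod2^j$,
$$X_j-X_{j-1}=\sum_{a\bmod2^j,\ a\text{ odd}}E\,e\big(a(\rho l-l')/2^j\big).$$
Let $S$ be the least power of $b$ with $S^2\ge2^j$, and put $S'=2^j/S$. Write $l=l_0+Sl_1$ with $0\le l_0<S$, and likewise for $l'$. The sum equals
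$$E\big[S\,\mathbf 1\{S\mid\rho l_0-l_0'\}\,G_\rho((\rho l_0-l_0')/S)\big],$$
where
$$G_\rho(v)=\sum_{a\bmod S',\ a\text{ odd}}E\,e\big(a(v+\rho l_1-l_1')/S'\big).$$
By Parseval's identity, the mean of $|G_\rho(v)|^2$ over $v$ and odd $\rho$ modulo $S'$ is $O(S^{2\eta-1})$.

Fix $\rho$ modulo $S$ and let it vary modulo $2^j$. Then $G_\rho$ and the indicator are fixed, while the argument of $G_\rho$ is uniform modulo $S'$, because $l_0$ is odd. Also $S\,P(S\mid\rho l_0-l_0')\ll S^\eta$. By Minkowski's inequality, $X_j-X_{j-1}$ has mean square $O(S^{4\eta-1})=O(2^{-j\sigma})$ over odd $\rho$.

By (4.4), each $\rho$ arises from $O(1+M^2/(rT2^j))$ pairs in $\mathcal S$. Apply (5.1) and sum the $O(\log N)$ increments. ∎

For the other end, put $\lambda=k'/k$, $x=l^+/R$ and $x'=l'^+/R$.

**Lemma 5.2.** *Fix $\kappa\in C_c^\infty(\mathbb R)$. Let $d\le M$, $1\le T\le U_0M/d$ and*
$$Y_T=\int\kappa(t/T)\,E\,e(t(\lambda x-x'))\,dt.$$
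*There is $Y_T^*=O(1)$, independent of the choice of laws, such that for any set $\mathcal S$ of pairs with $k'/k$ in one class modulo $d$,*
$$\sum_{\mathcal S}|Y_T-Y_T^*|^2\lesssim\frac{M^2}d\Big\{V^{-\sigma/3}+\Big(\frac dM\Big)^\sigma\Big\}.$$

**Proof.** Use a smooth dyadic partition in $t$. On $|t|\ll V^{1/3}$, replace $x,x'$ by uniform variables on $[1/2,1]$. This costs $O(V^{-1/3})$ and defines $Y_T^*=O(1)$. Each remaining piece has the form
$$\Delta(\lambda)=\int\psi(t/Z)\,E\,e(t(\lambda x-x'))\,dt,\qquad V^{1/3}\ll Z\ll T,$$
where $\psi$ is uniformly smooth and supported in $1/2\le|t|\le2$.

We need a sampling inequality. Let $F$ be bounded by a power of $N$ and have spectrum in $[-Z',Z']$, where $Z'$ is at least a fixed positive power of $N$. For $s$-separated points $\lambda_i$ in a fixed interval,
$$\sum_i|F(\lambda_i)|^2\ll(Z'+s^{-1})\int|F|^2+\text{negligible},\tag{5.2}$$
the integral being over any fixed neighborhood of that interval. This follows by writing $F$ as its convolution with a Schwartz function at scale $1/Z'$ and applying the Cauchy–Schwarz inequality.

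Take a power $S\asymp Z^{1/2}$ of $b$. Write $Sx=x_0+x_1$, with $x_0$ an integer in $[S/2,S)$ and $0\le x_1<1$, and likewise for $x'$. Then
$$\Delta(\lambda)=S\,E\,G(\lambda,\lambda x_0-x_0'),\qquad G(\lambda,v)=\int\psi(St/Z)\,E\,e(t(v+\lambda x_1-x_1'))\,dt.$$
The law of $x_1$ gives mass $O(S^{-\alpha})$ to intervals of length $1/S$. Hence $\int_{|t|\ll S}|E\,e(tx_1)|^2dt\ll S^\eta$, and likewise for $x_1'$. Plancherel's theorem yields
$$\int_{1/8}^8\int|G(\lambda,v)|^2dv\,d\lambda\ll S^{2\eta-1}.$$

For these $\lambda$, $G$ is negligible when $|v|>N^\delta$, and $P(|\lambda x_0-x_0'|\le N^\delta)\ll N^\delta S^{-\alpha}$. Thus, up to a negligible term,
$$|\Delta(\lambda)|^2\lesssim S^{2\eta}\,E\sum_{i\in\mathbb Z}|G(\lambda,\lambda x_0-i)|^2.$$
Integrate over $1/4\le\lambda\le4$ and substitute $v=\lambda x_0-i$. For fixed $v$, the points $(v+i)/x_0$ are $1/S$-separated, and $G(\cdot,v)$ has spectrum of size $O(S)$. So (5.2) gives
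$$\int_{1/4}^4|\Delta|^2\lesssim S^{4\eta-1}\asymp Z^{-\sigma}.$$
Now apply (5.2) to $\Delta$ with the spacing (4.4), and use (5.1). ∎

**Proof of Proposition 4.1.** By (4.8), it remains to treat $y^\sharp$ and $\tilde y^\sharp$. Contributions are measured in the norm $(\operatorname{Av}\|\cdot\|^2)^{1/2}$, and $\sum^*$ denotes a sum over reduced residues.

*The lower half.* Put
$$\Psi_j(\theta)=U_02^jE\big[\mathbf 1\{U_02^j\mid z^-\}\,e(\theta z^-/U_0)\big].$$
Then $y^\sharp(v)=MU\int_0^1\Omega(\theta)\Psi_0(\theta)e(-Uv\theta)d\theta$ and $\sum_{a\bmod2^j}\Psi_0(\theta+a/2^j)=\Psi_j(\theta)$.

Write $d=2^jr$ with $r$ odd. Since $2^j\mid U$, summation by parts in $j$ gives $y^\sharp=\sum_{d\le D}y_d$, where
$$y_d(v)=MU\sum_{a\bmod r}^*\int(\omega_d-\omega_{2d})(\beta)\,\Psi_j(a/r+\beta)\,e(-Uv(a/r+\beta))\,d\beta.$$
Let $T=T_d$. On the support of the integrand $|kU\beta|\le T$, and also $|kU\beta|\ge T/4$ if $T\ge2$.

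In the two central blocks, set to zero the digits whose place value within the block is less than $2^j$. Let $W,W'$ be the moduli of the resulting characteristic functions. The retained digits do not affect the indicator in $\Psi_j$, so
$$|\Psi_j(\theta)|\le X\,W(k'\theta)W'(k\theta),\qquad X=X_{j+\log_2U_0}.$$
The arcs described by $U(a/r+\beta)$ are disjoint modulo one. Parseval's identity gives
$$\|y_d\|^2\le X^2MU\sum_{a\bmod r}^*\int W(k'(a/r+\beta))^2\,W'(k(a/r+\beta))^2\,d\beta,$$
with integration over the same support.

Define
$$W_{a,i}=\sup_{|U\tau-i|\le1/2}W(a/r+\tau),\qquad s_d=\sum_{a\bmod r}^*\ \sum_{|i|\le2T}W_{a,i}^2,$$
and define $W'_{a,i}$ and $s_d'$ likewise. A product $W_{a_1,i}^2W_{a_2,i'}'^2$ occurs on a set of $\beta$ of measure at most $1/(MU)$. It occurs only when $k'/k$ lies in one class modulo $r$ and in one interval of length $O(1/T)$. Lemma 5.1 therefore gives
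$$\operatorname{Av}\|y_d\|^2\lesssim s_ds_d'/(rT).\tag{5.3}$$

Fix $j$ and let $Z\le r<2Z$, so that $T$ is fixed up to a factor of two. The retained block has size $\gg U/2^j\gg Z^2T$. It thus contains a lowest block of size $\asymp Z^2$ and a disjoint highest block of size $\asymp T$. Apply (4.2) to the highest block to sum over $i$. Then apply it to the lowest block to sum over $a/r$, noting that $2^jT/U\ll Z^{-2}$. We obtain $\sum_rs_d\ll(Z^2T)^\eta$, and likewise for $s_d'$.

By (5.3), these terms contribute $\lesssim(ZT)^{-\sigma}$. Hence all terms with $rT>V^{1/10}$ contribute $\lesssim V^{-\sigma/10}$.

Now let $rT\le V^{1/10}$. The highest block of size $V$ in $l^-$ is uniform. If $r>1$, this gives $W_{a,i},W'_{a,i}\ll r/V$, and such terms contribute $\lesssim V^{-1}$.

If $r=1$, let $\Phi_V$ be the characteristic function of the part of $z^-/U_0$ coming from these uniform blocks of $l^-$ and $l'^-$. The other digits contribute $O(MU/V)$ to $z^-/U_0$, so
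$$\Psi_j(\beta)=X\,\Phi_V(\beta)(1+O(T/V)).$$
Define $y^*$ as the sum of the terms with $r=1$ and $T\le V^{1/10}$, with $\Psi_j$ replaced by $2\Phi_V$. It does not depend on the laws. Since $|\Phi_V(\beta)|\ll\min(1,|MU\beta|^{-1})$ on the support, Parseval's identity gives $\|y^*\|\ll1$. By Lemma 5.1, applied to the set of all pairs, the mean squared error of the replacement is $\lesssim V^{1/10-\sigma}$.

*The upper half.* Here $\tilde y^\sharp=\sum_{d\le D}\tilde y_d$, where
$$\tilde y_d(v)=MR\sum_{a\bmod d}^*\int\omega_d(\beta)\,E\,e\big((a/d+\beta)(z^++v)\big)\,d\beta.$$
Let $2\le Z\le d<2Z$. Separate from each of $l^+,l'^+$ its lowest block, of size $V$ if $Z\le V^{1/10}$ and of size $\asymp Z^2$ otherwise. These blocks contribute $O(dU)$ to $z^+$. Let $W_a,W_a'$ be the suprema of the moduli of their characteristic functions within $2T_d/U$ of $a/d$.

Condition on all the other digits. The function $\omega_d$ is smooth at scale $1/(dU)$, so the conditional integral is negligible unless those digits force $|z^+|\le2dUN^\delta$. The characters $e(av/d)$ are orthogonal over each period, and $d\le M$. By Minkowski's inequality, up to a negligible term,
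$$\|\tilde y_d\|\ll\frac{MR}{dU}\,P(|z^+|\le2dUN^\delta)\Big(\sum_{a\bmod d}^*W_{k'a}^2W_{ka}'^2\Big)^{1/2}.$$

Choose $\kappa$ whose Fourier transform is nonnegative and at least one on $[-2,2]$. With $T=U_0M/(dN^\delta)$, the factor before the square root is at most $N^\delta Y_T$. Each product $W_{a_1}^2W_{a_2}'^2$ occurs for only one class of $k'/k$ modulo $d$. So Lemma 5.2 gives
$$\operatorname{Av}\|\tilde y_d\|^2\lesssim\frac1d\sum_a^*W_a^2\ \sum_a^*W_a'^2.$$
If $Z>V^{1/10}$, then (4.2) shows that the terms with $Z\le d<2Z$ contribute $\lesssim Z^{2\eta-1/2}=Z^{-\sigma}$. For smaller $Z$ we have $W_a,W_a'\ll d/V$, and the total contribution is $\lesssim V^{-1}$.

Finally, with $T=U_0D$,
$$\tilde y_1(v)=\frac Mk\int\chi(t/T)\,e\big(tv/(kR)\big)\,E\,e(t(\lambda x-x'))\,dt.$$
As in Lemma 5.2, $\int_{|t|\le T}|E\,e(t(\lambda x-x'))|dt\ll T^\eta$. Removing the factor $e(tv/(kR))$ therefore costs $O(T^{1+\eta}/R)=O(M^{-1/2})$. Apply Lemma 5.2 with $\kappa=\chi$ and $d=1$, and take $\tilde y^*=(M/k)Y_T^*$. ∎

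## 6. Examples and Efficiency

We first give a criterion for $H(\mu^*)>H_0$. For a cosine series $F$, let $\|F\|_W$ be the sum of the moduli of its coefficients. Let $\mathcal M$ be the linear map that annihilates constants and sends $\cos(2\pi2^ijx)$ to $\cos(2\pi jx)$ for odd $j$. It has norm one, and
$$\int\mathcal MF\,d\mu=\int F\,d\mu-\int_0^1F\tag{6.1}$$
for every invariant $\mu$. Write
$$\mathcal M\ln|L|=-A\cos2\pi x+\varrho(x),\qquad\Lambda_0=m-\int_0^1\log_2|L|,$$
where $\varrho$ has no first harmonic.

**Proposition 6.1.** *If $0\le A\le0.535\Lambda_0$ and $\|\varrho\|_W\le0.02\Lambda_0$, then $H(\mu^*)>0.847>H_0$.*

**Proof.** Let $0\le p\le1.15/\Lambda_0$. Let $t\ge0$ solve $t+t^2/4=pA$, so that $t\le0.542$. We solve
$$\psi=\mathcal M(p\ln|L|+\ln\cosh\psi)\tag{6.2}$$
in the form $\psi=-t\cos2\pi x+\zeta$. The equation becomes
$$\zeta=p\varrho+\mathcal M\big(\ln\cosh\psi-\tfrac12t^2\cos^22\pi x\big).$$
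The Taylor coefficients of $-\ln\cos$ are the moduli of those of $\ln\cosh$. So on the ball $\|\zeta\|_W\le0.1$, the right side has norm at most
$$0.023-\ln\cos(0.642)-0.542^2/2<0.1.$$
Its Lipschitz constant is at most $\tan(0.642)<1$. Hence there is a solution in this ball.

Since $\psi$ has only odd harmonics, $g=e^\psi/(2\cosh\psi)$ satisfies $g(x)+g(x+1/2)=1$. For such $g$, the maximum of $H(\mu)+\int\log_2g\,d\mu$ is zero. It is attained exactly when $g(x)$ is the conditional probability of $x$ given $2x$ (Ledrappier (1974)). By (6.1) and (6.2), this functional differs from $H(\mu)-p\Lambda(\mu)$ by a constant, and
$$\mathcal P(p)=1-p\Lambda_0+\int_0^1\log_2\cosh\psi.\tag{6.3}$$
The last integral is at most $0.642^2/(4\ln2)<0.15$. Thus $\mathcal P(1.15/\Lambda_0)<0$, and we may take $p=1/\gamma$.

Put $C=\int\cos^2(2\pi x)\,d\mu^*$. By invariance, and then by conditioning on $2x$,
$$2C-1=\int\cos(2\pi x)\,d\mu^*=\int\cos(2\pi x)\tanh\psi\,d\mu^*\le-C\tanh t+0.1.$$
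Hence $t^2C\le1.1t^2/(2+\tanh t)<0.36^2$. Therefore
$$(1-H(\mu^*))\ln2=\int(\psi\tanh\psi-\ln\cosh\psi)\,d\mu^*\le\frac12\int\psi^2d\mu^*\le\frac{0.46^2}2,$$
which gives the assertion. ∎

**Example 1.** (Daubechies wavelets.) Here $|L(x)|^2=P_m(\sin^2\pi x)$, where $P_m(y)=\sum_{j<m}\binom{m-1+j}jy^j$ (Daubechies (1992)). For $m\ge2$ we have $|L|>1$ off the integers. Taking Lebesgue measure in Definition 2.2 gives
$$\gamma\le\gamma^+\le\Lambda_0<m.$$
So, for every order $m\ge2$, almost every $q$ falls short of the rate $q^{-m}$ by a power of $q$.

Let $z_1,\dots,z_{m-1}$ be the zeros of $P_m((2-z-z^{-1})/4)$ in the unit disc. Then $\Lambda_0=m+\sum_i\log_2|1-z_i|$, and the $j$th cosine coefficient of $\ln|L|$ is $-j^{-1}\sum_iz_i^j$. For $m\le10$ all $|z_i|<0.6$, so the series converge quickly. Numerical evaluation gives Table 6.1.

Table 6.1. Constants for Daubechies wavelets

| $m$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
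|---|---|---|---|---|---|---|---|---|---|
| $\Lambda_0$ | 1.550 | 2.088 | 2.618 | 3.143 | 3.664 | 4.183 | 4.700 | 5.215 | 5.729 |
| upper bound on $A>0$ | 0.31 | 0.64 | 0.97 | 1.31 | 1.66 | 2.00 | 2.35 | 2.70 | 3.05 |
| upper bound on $\Vert\varrho\Vert_W$ | 0.01 | 0.01 | 0.02 | 0.03 | 0.04 | 0.05 | 0.07 | 0.09 | 0.11 |
| $\gamma$, approximately | 1.5 | 2.0 | 2.5 | 3.0 | 3.4 | 3.9 | 4.3 | 4.8 | 5.2 |

Every column satisfies Proposition 6.1. Thus, for $2\le m\le10$, we have $B(q)=q^{-\gamma+o(1)}$ along a set of density one. This includes all the Daubechies wavelets in the efficiency table of Huang (1999). The last row is obtained from (6.2) and (6.3) and is not used in any proof. We have not proved that $\gamma^+=\gamma$ for $m>10$.

**Example 2.** (Wavelets for which powers of two are a poor choice.) *For every $m\ge1$ and $\Gamma>1$, there is a scaling function of order $m$ satisfying the assumptions of Section 2 with $\gamma>\Gamma$.* For this wavelet, $B(q)\le q^{-\Gamma}$ for almost every $q$, whereas $B(q)=B(1)q^{-m}$ for powers of two.

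To construct it, let $L_j$ denote the Daubechies reduced filter of order $j$. The smoothness of the Daubechies wavelets tends to infinity with the order. By (2.1) and (2.4), we can fix an order $m'>m$ whose pressure is negative at $p=1/\Gamma$. For $0<\tau<1$, define $L$ by the Fejér–Riesz factorization of
$$|L(x)|^2=(1-\tau)\cos^{2(m'-m)}(\pi x)\,|L_{m'}(x)|^2+\tau|L_m(x)|^2>0.$$
The quadrature mirror identity is preserved by this convex combination. The full filter has no zeros in $[-1/4,1/4]$, so it defines an orthonormal scaling function of order $m$ (Daubechies (1992), Section 6.3).

Suppose that $\mathcal P(p)\ge0$ along a sequence $\tau\to0$. By upper semicontinuity and ergodic decomposition, some ergodic $\mu$ satisfies $H(\mu)\ge p\Lambda(\mu)$, with $\Lambda$ computed at $\tau=0$. This fails for the point mass at zero, which has $H=0$ and $\Lambda=m$.

For any other ergodic $\mu$, the identity
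$$\prod_{i<j}|2\cos(\pi2^ix)|=\frac{|\sin(\pi2^jx)|}{|\sin\pi x|}$$
and the ergodic theorem give $\int\log_2|\cos\pi x|\,d\mu\le-1$. So $\Lambda(\mu)$ is at least its value for the Daubechies wavelet of order $m'$. This contradicts the choice of $m'$.

Hence $\gamma>\Gamma$ for small $\tau$. Since $\gamma>1$, (2.1) and (2.4) show that $\hat\phi$ is integrable, so $\phi$ is bounded.

Finally, balancing the terms in Proposition 2.1 expresses Theorem 3.1 in terms of the integrated mean squared error (IMSE).

**Corollary 6.2.** *Assume that $H(\mu^*)>H_0$ and that $f$ is as in Proposition 2.1. There is a set $\mathcal Q$ of density one with the following property. If $q_n\in\mathcal Q$ and $q_n=n^{\tau+o(1)}$ with $\tau>0$, then the best IMSE over bandwidths $h_n\to0$ is $n^{-r+o(1)}$, where*
$$r=\min\Big\{\frac{4m}{4m+1},\ \frac{2m+2\gamma\tau}{2m+1}\Big\}.$$
*If the $q_n$ are instead powers of two, the same formula holds with $m$ in place of $\gamma$.*

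Thus the limiting rate $n^{-4m/(4m+1)}$ requires about $n^{1/(4m+1)}$ shifts when their number is a power of two. For a typical number of shifts, this quantity is raised to the power $m/\gamma$. That power is about 1.3 for the Daubechies wavelet of order 2 and about 1.9 for order 10.
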